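# NECESSARY AND SUFFICIENT CONDITIONS FOR ASYMPTOTICALLY OPTIMAL SEARCH PATHS FOR DIFFUSING TARGETS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

A single searcher of bounded speed looks for a target moving in the plane. The detection rate of his sensor is a nonincreasing function of distance and has finite range. The target's motion need not be Markov, but its law must be absolutely continuous with respect to Brownian motion started from Lebesgue measure. We let the range shrink and the speed grow under Brownian scaling. Theorem 2 shows that the best detection probability over all paths converges to the optimum of Stone's (1979) problem with infinitely divisible effort and an exponential detection function. The effort rate $m$ is the sweep rate of a straight run, which we prove to be the largest possible. When the two laws are equivalent, theorem 3 gives necessary and sufficient conditions for paths to be asymptotically optimal. In three dimensions the analog of theorem 2 is false.

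In the special case of a standard planar Brownian target that leaves a known point before the search begins, a fixed searcher's least probability of failure by time $T$ is $T^{-\gamma+o(1)}$, with $\gamma$ determined explicitly by $m$. Some path has finite mean time to detection if $m>27\pi/4$, and none does if $m<27\pi/4$.

**1. Introduction.** In this paper we determine, in the limit of short range and high speed, how well a searcher confined to a path can do against a diffusing target in the plane, and which paths do that well. Stone (1979), extending Hellman (1972) and Brown (1980), characterized optimal search for a moving target when effort can be spread over space at will. He singled out this assumption as the chief limitation of the theory, since a ship or aircraft is in one place at a time. We show that, for planar diffusing targets, his problem is the exact limit of the problem faced by such a searcher.

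Earlier work on paths is of a different kind. In discrete space there are dynamic programming and branch-and-bound algorithms (Eagle (1984), Eagle and Yee (1990)), and the problem is NP-hard (Trummel and Weisinger (1986)). In continuous space there are optimality conditions, approximations and numerical methods (Lukka (1977), Mangel (1981), Ohsumi (1991), Stone, Royset and Washburn (2016)). Gal (1979) found the small-range limit of a game in a bounded region in which the target chooses its own motion. We know of no earlier result identifying the limiting optimum over all paths against a diffusing target.

One expects that a fast searcher can imitate a divisible plan. The main point of theorem 2 is that no path can do better. The exponential law of Koopman (1956) describes random coverage, and parallel tracks beat it when the target is stationary. Against a diffusing target the searcher may try to recover this advantage by sweeping small regions exhaustively before the target can cross them. Theorem 4 shows that this succeeds in three dimensions. In the plane it gains nothing in the limit.

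Our restrictions are as follows. The sensor is circularly symmetric, monotone and of finite range. The target has a Brownian component of constant isotropic variance, and the searcher is fast compared with the target's drift. Apart from theorem 1, the theorems are limit statements, and we give no rates of convergence.

The optimality conditions have a simple meaning. The searcher must divide his time among regions as the optimal divisible allocation divides its effort, and he must lose no swept area to overlap within short periods. The second requirement is met by any path made of long straight legs run at full speed, however the legs are spaced.

In §2 we state the problem. In §3 we prove that a straight run sweeps the largest area. Peres and Sousi (2012) found the opposite extreme, that standing still sweeps the least. A related inequality without diffusion is due to Treeby and Wang (2026). In §4 we describe the limits of search paths. For fixed absorbing obstacles, limits of this kind go back to Kac (1974) and Baxter, Dal Maso and Mosco (1987). A moving obstacle raises the further possibility of jumps in the limit, which lemma 4 excludes. §5 contains the main theorems and the three-dimensional counterexample, and §6 treats the target that leaves a known point.

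**2. Problem statement.** Let $X$ be the coordinate process on $C([0,T];\mathbb R^2)$, and let $p_t$ be the Gaussian density with variance $t$ in each coordinate. Let $\mu$ be the $\sigma$-finite law of standard Brownian motion with $X_0$ distributed according to Lebesgue measure, and write $\langle G\rangle=\int G\,d\mu$.

Under $\mu$ each $X_t$ has Lebesgue distribution. Given $X_t=y$, the paths forward and backward from time $t$ are independent Brownian motions from $y$. We write $E_{yt}$ for this conditional expectation. For an interval $I$, let $\mathcal F(I)$ be the $\sigma$-field generated by $X_t$, $t\in I$, and the $\mu$-null sets.

The target's law is a probability measure $P$, with expectation $E$, and we assume $P\ll\mu$. This holds whenever $X_t=X_0+\int_0^t\beta_s\,ds+B_t$, where $X_0$ has a density, $B$ is a Brownian motion in a filtration to which $X_0$ and $\beta$ are adapted, and $\int_0^T|\beta_s|^2ds<\infty$ almost surely (Liptser and Shiryaev (1977), chapter 7). If $\beta$ is bounded and the initial density is positive, then $P$ and $\mu$ are equivalent. Unit variance is a choice of units.

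*The searcher.* Fix a speed $v>0$ and a nonincreasing, right-continuous detection rate $k:[0,\infty)\to[0,\infty]$. We assume that $k$ is not identically zero and vanishes on $[r,\infty)$. At scale $\epsilon>0$, a path $f$ is *admissible* if its Lipschitz constant is at most $v/\epsilon$. Given the target's motion, the probability of no detection during $I$ is

$$Z_\epsilon(f,I)=\exp\Big(-\int_I\epsilon^{-2}k\big(|X_t-f(t)|/\epsilon\big)\,dt\Big).$$

This is the searcher of scale 1 with lengths multiplied by $\epsilon$ and times by $\epsilon^2$. The choice $k=\infty$ on $[0,r)$ gives the definite range sensor.

The *swept area* is $S_\epsilon(f,I)=\langle1-Z_\epsilon(f,I)\rangle$. Let $a(t)$ be its value at scale 1 for a straight run of duration $t$ at speed $v$. The function $a$ is finite, nondecreasing and subadditive, so we may define the *sweep rate*

$$m=\lim_{t\to\infty}a(t)/t=\inf_{t>0}a(t)/t.\tag{2.1}$$

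This rate is positive. Indeed, let $Y$ be the time the target spends within a small fixed distance of the searcher during the run. Then $\langle Y\rangle=ct$ and $\langle Y^2\rangle\le Ct$, and $a(t)\ge\theta\langle Y\rangle-\theta^2\langle Y^2\rangle/2$ for small $\theta>0$. For the definite range sensor, Hamana and Matsumoto (2017) express $m$ in terms of Bessel functions.

*The two problems.* Let $\Psi(m)$ be the set of Borel functions $\psi\ge0$ with $\int\psi(y,t)\,dy=m$ for each $t$. We call these *plans*. Put $A^\psi(I)=\int_I\psi(X_t,t)\,dt$ and $A^\psi_T=A^\psi[0,T]$. The least failure probabilities for paths and for plans are

$$Q_\epsilon=\inf_{f\text{ admissible}}E\,Z_\epsilon(f,[0,T]),\qquad Q=\inf_{\psi\in\Psi(m)}E\,e^{-A^\psi_T}.\tag{2.2}$$

The second is Stone's problem with an exponential detection function. His boundedness requirement on $\psi$ does not change the infimum. A family of admissible paths $f_\epsilon$ is *asymptotically optimal* if $E\,Z_\epsilon(f_\epsilon,[0,T])-Q_\epsilon\to0$ as $\epsilon\to0$.

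**3. The largest sweep rate.** In this section $\epsilon=1$, and the definitions of $S_1$ and $a$ may be read in any dimension $d\ge2$.

THEOREM 1. *Every path $f$ of speed at most $v$ satisfies $S_1(f,[0,t])\le a(t)$.*

We combine two-point symmetrization (see Burchard and Schmuckenschläger (2001)) with the polygon flips of Erdős and Sz.-Nagy (see Sz.-Nagy (1939)). For the straightening of chains by expansions, see also Demaine and Eisenstat (2011).

Suppose first that $k$ is bounded and continuous. Fix $\delta>0$, put $q(x)=e^{-\delta k(|x|)}$, and define

$$F(y_0,\dots,y_n)=\Big\langle1-\prod_{j=0}^nq(X_{j\delta}-y_j)\Big\rangle.$$

This is a continuous function, invariant under rigid motions.

LEMMA 1. *Suppose $y_0,\dots,y_n$ lie in a closed half-space $\Lambda$, and let $x\mapsto\bar x$ be reflection in its boundary. Then for each $i$,*
$$F(y_0,\dots,y_i,\bar y_{i+1},\dots,\bar y_n)\ge F(y_0,\dots,y_n).$$

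PROOF. Consider the bounded functions $u\ge0$ with $u(x)\le u(\bar x)$ for all $x\in\Lambda$. This class contains each $q(\cdot-y_j)$ and is closed under products. It is closed under convolution with $p_\delta$ because, for $x\in\Lambda$,

$$p_\delta*u(\bar x)-p_\delta*u(x)=\int_\Lambda[p_\delta(x-z)-p_\delta(x-\bar z)]\,[u(\bar z)-u(z)]\,dz\ge0.$$

It therefore contains

$$\alpha(x)=E_{x,i\delta}\prod_{j\le i}q(X_{j\delta}-y_j),\qquad\beta(x)=E_{x,i\delta}\prod_{j>i}q(X_{j\delta}-y_j).$$

By the Markov property, $F=\int(1-\alpha\beta)\,dx$. Reflecting $y_{i+1},\dots,y_n$ replaces $\beta(x)$ by $\beta(\bar x)$. The resulting change in $F$ is $\int_\Lambda[\alpha(\bar x)-\alpha(x)][\beta(\bar x)-\beta(x)]\,dx\ge0$. ∎

PROOF OF THEOREM 1. Assume $f(0)=0$. Call $y=(y_0,\dots,y_n)$ a chain if $y_0=0$ and every step has length $v\delta$. Put $R(y)=\sum_{i<j}\log|y_i-y_j|$. For $\eta>0$, the function $F+\eta R$ attains its maximum over the compact set of chains, and a maximizing chain has distinct vertices.

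Suppose a vertex $y_i$ of this chain, with $0<i<n$, is an extreme point of its convex hull. Choose a half-space having $y_i$ on its boundary and all other vertices in its interior, and reflect $y_{i+1},\dots,y_n$. The result is a chain. The distances $|y_j-y_l|$ with $j<i<l$ strictly increase, and the other distances are unchanged. By lemma 1, $F$ does not decrease. This contradicts maximality.

Hence the maximizing chain lies on the segment from $y_0$ to $y_n$. Since it has equal steps and distinct vertices, it is a straight chain $y^*$. Thus $F(y)+\eta R(y)\le F(y^*)+\eta R(y^*)$ for every chain $y$. Letting $\eta\to0$ gives $F(y)\le F(y^*)$ when $y$ has distinct vertices. Such chains are dense because $d\ge2$, so the inequality holds for all chains.

Now take $\delta=t/n$. Obtain $y_{j+1}$ by moving a distance $v\delta$ from $y_j$ in the direction of $f((j+1)\delta)$, or in any direction if these points coincide. By induction, $|y_j-f(j\delta)|\le v\delta$. As $n\to\infty$, dominated convergence gives $F(y)\to S_1(f,[0,t])$ and $F(y^*)\to a(t)$.

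Finally, a general $k$ is an increasing limit of bounded continuous nonincreasing functions, and monotone convergence completes the proof. ∎

In the plane, Brownian scaling gives, for every admissible path,

$$S_\epsilon(f,I)\le\epsilon^2a(|I|/\epsilon^2).\tag{3.1}$$

Equality holds for a straight run at full speed. The right side is at least $m|I|$ and tends to $m|I|$ as $\epsilon\to0$.

**4. Limits of search paths.** An *exposure* is a finite random measure $A$ on $[0,T]$, defined $\mu$-almost everywhere, such that for every closed interval $I$,

$$A(I)\text{ is }\mathcal F(I)\text{-measurable},\qquad\langle A(I)\rangle\le m|I|.\tag{4.1}$$

Write $A_T=A[0,T]$. The *effort measure* $\nu$ of $A$ is the measure on $\mathbb R^2\times[0,T]$ defined by

$$\int\chi\,d\nu=\Big\langle\int\chi(X_t,t)\,A(dt)\Big\rangle.$$

It has the form $\nu_t(dy)\,dt$ with $\nu_t(\mathbb R^2)\le m$. A plan $\psi$ gives the exposure $A^\psi$, whose effort measure is $\psi\,dy\,dt$. By (4.1) an exposure has no atom at any fixed time, but the definition allows atoms at random times.

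Throughout, $I_{nj}$, $1\le j\le2^n$, are the consecutive subintervals of $[0,T]$ of length $2^{-n}T$. Their endpoints are called *dyadic*.

*Properties of exposures.* The first lemma is a space-time form of the correspondence of Revuz (1970).

LEMMA 2. *For every Borel function $G$ of the path that is bounded or nonnegative,*

$$\langle G\,A(I)\rangle=\int_{\mathbb R^2\times I}E_{yt}[G]\,\nu(dy,dt).\tag{4.2}$$

PROOF. Both sides are integrals of $G$ against finite measures. It suffices to take $G=\prod g_i(X_{u_i})$ with each $g_i$ bounded and continuous. After splitting $I$, we may suppose that no $u_i$ is interior to it.

Write $G=G_-G_+$, separating the times before and after $I$. The functions $\alpha(y,t)=E_{yt}G_-$ and $\beta(y,t)=E_{yt}G_+$ are bounded and continuous on $\mathbb R^2\times I$, and their product is $E_{yt}G$. For any partition $(t_j)$ of $I$, the Markov property gives

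$$\langle G\,A(I)\rangle=\sum_j\big\langle\alpha(X_{t_{j-1}},t_{j-1})\,A[t_{j-1},t_j]\,\beta(X_{t_j},t_j)\big\rangle.$$

Let the mesh tend to zero and use dominated convergence. ∎

LEMMA 3. (a) *The effort measure determines the exposure, and $A_T$ determines the effort measure.*

(b) *For every exposure $A$ and nonnegative $G\in L^1(\mu)$,*
$$\langle Ge^{-A_T}\rangle\ge\inf_{\psi\in\Psi(m)}\langle Ge^{-A_T^\psi}\rangle.$$

PROOF. (a) The first statement follows from (4.2). For the second, let $\xi\ne0$ and $\kappa=|\xi|^2/2$. By (4.2),

$$\langle e^{i\xi\cdot X_s}A_T\rangle=\int_0^Te^{-\kappa|t-s|}\,\hat\nu_t(\xi)\,dt,$$

where $\hat\nu_t$ is the Fourier transform of $\nu_t$. Applying $d^2/ds^2-\kappa^2$ recovers $-2\kappa\hat\nu_s(\xi)$ for almost every $s$. This determines $\nu$.

(b) Put $\psi_\eta(\cdot,t)=p_\eta*\nu_t$. Testing against bounded functions with (4.2) and using the translation invariance of $\mu$, we find

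$$A^{\psi_\eta}_T(X)=\int p_\eta(z)\,A_T(X-z)\,dz.$$

Translation is continuous in $L^1(\mu)$, so $A_T^{\psi_\eta}\to A_T$ in $L^1(\mu)$ as $\eta\to0$. Moreover $\psi_\eta$ is dominated by the plan $\psi_\eta(y,t)+(m-\nu_t(\mathbb R^2))p_1(y)$. The inequality follows. ∎

An atom of an exposure would represent an exhaustive sweep that meets the target at a single instant. The next lemma rules this out, and its proof depends on the dimension being two.

LEMMA 4. *Every exposure is nonatomic, $\mu$-almost everywhere.*

PROOF. *Step 1.* Define

$$\Gamma(y,t)=\int_{s>t}p_{s-t}(x-y)\,\nu(dx,ds).$$

By (4.2), $\Gamma(X_t,t)$ is the conditional expectation of $A[t,T]$ given $\mathcal F[0,t]$. It is thus bounded by the martingale of conditional expectations of $A_T$. Doob's inequality shows that its supremum over dyadic $t$ is finite almost everywhere.

By Fatou's lemma $\Gamma$ is lower semicontinuous. Since $X$ is continuous, the supremum over all $t$ is also finite almost everywhere. The definition of $\nu$ now gives $\nu\{\Gamma=\infty\}=0$.

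*Step 2.* Put

$$N_\delta(y,t)=\int_{t<s\le t+\delta}p_\delta(x-y)\,\nu(dx,ds).$$

In the plane $p_\delta\le1/(2\pi\delta)$, so $N_\delta\le m/(2\pi)$.

Fix $0<\theta<1/2$. The part of the integral with $s\le t+\theta\delta$ is at most $m\theta$. The part with $|x-y|>\sqrt\delta/\theta$ is at most $me^{-1/(2\theta^2)}$. On the remaining set $p_\delta(x-y)\le C_\theta\,p_{s-t}(x-y)$, so the remaining part tends to zero with $\delta$ wherever $\Gamma(y,t)<\infty$. Since $\theta$ is arbitrary, $N_\delta\to0$ $\nu$-almost everywhere. By bounded convergence,

$$\int N_\delta\,d\nu\to0\quad\text{as }\delta\to0.\tag{4.3}$$

*Step 3.* Let $\delta=2^{-n}T$, and let $\mathcal G_n$ be generated by the positions $X_{j\delta}$. Let $J_j$ be $I_{nj}$ with a length $\theta\delta$ removed from each end. Let $Y_j$ and $Y_j'$ be the conditional expectations given $\mathcal G_n$ of $A(J_j)$ and $A(I_{nj}\setminus J_j)$. Then $\sum_j\langle Y_j'\rangle\le2\theta mT$.

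For $t=(j-1+u)\delta$ with $0<u<1$, the conditional density of $X_t$ given $\mathcal G_n$ is

$$b(y,t)=p_{\delta u(1-u)}\big(y-(1-u)X_{(j-1)\delta}-uX_{j\delta}\big).$$

By (4.2), $Y_j=\int_{\mathbb R^2\times J_j}b\,d\nu$. Take $t,t'\in J_j$, with parameters $u,u'$. Integrating first over $X_{(j-1)\delta}$ and then over the increment gives

$$\langle b(y,t)\,b(y',t')\rangle=p_c(y-y'),\qquad c=\delta[u(1-u')+u'(1-u)].$$

Here $\theta\delta\le c\le\delta$, so $p_c\le p_\delta/\theta$. By (4.3),

$$\sum_j\langle Y_j^2\rangle\le\frac2\theta\int N_\delta\,d\nu\to0.$$

*Step 4.* Given $\mathcal G_n$, the pieces of the path are independent bridges. Hence the variables $\xi_j=A(I_{nj})-Y_j-Y_j'$ are conditionally independent and centered. Their sum is $A_T$ minus its conditional expectation given $\mathcal G_n$, and tends to zero in $L^1(\mu)$ by martingale convergence. The Marcinkiewicz–Zygmund inequality, applied conditionally, gives

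$$\big\langle\max_j|\xi_j|\big\rangle\le\Big\langle\Big(\sum_j\xi_j^2\Big)^{1/2}\Big\rangle\le C\Big\langle\Big|\sum_j\xi_j\Big|\Big\rangle\to0.$$

The largest atom of $A$ is at most $\max|\xi_j|+(\sum Y_j^2)^{1/2}+\sum Y_j'$. Letting $n\to\infty$, we see that it exceeds a given $\eta>0$ on a set of measure at most $6\theta mT/\eta$. Now let $\theta\to0$. ∎

*Compactness.* For functions bounded by 1, write $U_\epsilon\rightharpoonup U$ if $\langle GU_\epsilon\rangle\to\langle GU\rangle$ for all $G\in L^1(\mu)$. This weak* topology on the unit ball of $L^\infty(\mu)$ is compact and metrizable.

We use the following *product rule*. Suppose $s<t$, $U_\epsilon$ is $\mathcal F[0,s]$-measurable, and $V_\epsilon$ is $\mathcal F[t,T]$-measurable. If $U_\epsilon\rightharpoonup U$ and $V_\epsilon\rightharpoonup V$, then $U_\epsilon V_\epsilon\rightharpoonup UV$. Indeed, the joint law of the two pieces of the path has density $p_{t-s}(X_t-X_s)$ with respect to the product of their laws, and sums of products are dense in $L^1$ of a product measure.

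Given admissible paths $f_\epsilon$, we abbreviate $Z_\epsilon(f_\epsilon,I)$ and $S_\epsilon(f_\epsilon,I)$ to $Z_\epsilon(I)$ and $S_\epsilon(I)$. The *occupation measure* $\omega_\epsilon$, of mass $mT$, is defined by

$$\int\chi\,d\omega_\epsilon=m\int_0^T\chi(f_\epsilon(t),t)\,dt.$$

LEMMA 5. *Every sequence of admissible paths with $\epsilon\to0$ has a subsequence for which there are a measure $\omega$ and an exposure $A$, with effort measure $\nu$, having the following properties. Here $I$ is any interval with dyadic endpoints.*

(a) $Z_\epsilon(I)\rightharpoonup e^{-A(I)}$.

(b) *$\omega_\epsilon\to\omega$ vaguely, and $\nu\le\omega$.*

(c) *$\liminf S_\epsilon(I)\ge\langle1-e^{-A(I)}\rangle$. If $\omega$ has mass $mT$, then $S_\epsilon(I)\to\langle1-e^{-A(I)}\rangle$.*

PROOF. Choose a subsequence along which $\omega_\epsilon$ converges vaguely and $Z_\epsilon(I)\rightharpoonup Z(I)$ for all such $I$. Then $H(I)=1-Z(I)$ is $\mathcal F(I)$-measurable and takes values in $[0,1]$. By (3.1),

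$$\langle H(I)\rangle\le\liminf S_\epsilon(I)\le m|I|.\tag{4.4}$$

(a) Take dyadic $s<t<t'<u$. By (3.1), omitting the factor $Z_\epsilon[t,t']$ changes either $Z_\epsilon[s,u]$ or $Z_\epsilon[t,u]$ by at most $m(t'-t)+o(1)$ in $L^1(\mu)$. By the product rule, both $Z[s,u]-Z[s,t]Z[t',u]$ and $Z[t,u]-Z[t',u]$ therefore have norm at most $m(t'-t)$. Letting $t'\downarrow t$ gives $Z[s,u]=Z[s,t]Z[t,u]$.

It follows that $H$ is subadditive, so

$$A(I)=\lim_n\sum_{j:\,I_{nj}\subset I}H(I_{nj})$$

exists as an increasing limit. It is additive, and it satisfies (4.1) by (4.4). The bound in (4.1) makes the increasing function $A[0,t]$ continuous at every dyadic point, almost everywhere. Thus $A$ extends to a measure, and (4.1) extends to all intervals by monotone approximation. By lemma 4, $\max_jH(I_{nj})\le\max_jA(I_{nj})\to0$. Consequently

$$Z(I)=\lim_n\prod_{j:\,I_{nj}\subset I}(1-H(I_{nj}))=e^{-A(I)}.$$

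(b) Let $\chi\ge0$ be bounded and uniformly continuous, and put $\chi_I=\min_{t\in I}\chi(X_t,t)$. We claim that

$$\langle\chi_I(1-Z_\epsilon(I))\rangle\le\int_{\mathbb R^2\times I}\chi\,d\omega_\epsilon+o(1).\tag{4.5}$$

Fix $L$, and cut $I$ into intervals $J$ with lengths between $L\epsilon^2$ and $2L\epsilon^2$. Then $1-Z_\epsilon(I)\le\sum_J(1-Z_\epsilon(J))$. If $Z_\epsilon(J)<1$, the target is within $r\epsilon$ of the searcher at some time in $J$. In that case $\chi_I\le\chi(f_\epsilon(t),t)+o(1)$ for all $t\in J$, uniformly in $J$. Also $S_\epsilon(J)\le|J|\sup_{u\ge L}a(u)/u$ by (3.1). Sum over $J$, let $\epsilon\to0$, and then let $L\to\infty$ to obtain (4.5).

If $\chi$ has compact support, then $\chi_I\in L^1(\mu)$, and (4.5) gives $\sum_j\langle\chi_{I_{nj}}H(I_{nj})\rangle\le\int\chi\,d\omega$. Since $A$ is nonatomic, the left side tends to $\int\chi\,d\nu$ as $n\to\infty$.

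(c) The first assertion is (4.4). If $\omega$ has mass $mT$, the $\omega_\epsilon$ are tight. Given $\eta>0$, choose a continuous $\chi$ with values in $[0,1]$, equal to 1 outside a compact set, such that $\int\chi\,d\omega_\epsilon\le\eta$ along the subsequence. Then $1-\chi_I\in L^1(\mu)$. Splitting $1=(1-\chi_I)+\chi_I$ and using (a) and (4.5), we get $\limsup S_\epsilon(I)\le\langle H(I)\rangle+\eta$. ∎

*Paths that waste no effort.* Call a family $f_\epsilon$ *efficient* if

$$\lim_{n\to\infty}\ \liminf_{\epsilon\to0}\ \sum_jS_\epsilon(f_\epsilon,I_{nj})=mT.\tag{4.6}$$

The sums increase with $n$, and by (3.1) the left side never exceeds $mT$. Lemma 4 shows that for every exposure,

$$\sum_j\langle1-e^{-A(I_{nj})}\rangle\ \uparrow\ \nu(\mathbb R^2\times[0,T]).\tag{4.7}$$

COROLLARY. *If $f_\epsilon$ is efficient and $\omega_\epsilon\to\omega$ weakly, then $\omega$ is the effort measure of an exposure $A$, and $Z_\epsilon[0,T]\rightharpoonup e^{-A_T}$.*

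PROOF. The measure $\omega$ has mass $mT$. For any subsequential limit in lemma 5, part (c) together with (4.6) and (4.7) shows that $\nu$ has mass $mT$. Hence $\nu=\omega$ by part (b). By lemma 3(a), the limit does not depend on the subsequence. ∎

LEMMA 6. *Suppose that, for some fixed $\ell>0$, the path $f_\epsilon$ spends all but $o(1)$ of its time on straight legs of length at least $\ell$ run at full speed. Then the family is efficient.*

PROOF. Subdivide the legs so that their durations lie in $[\tau,2\tau]$, where $\tau=\ell\epsilon/v$. Fix $0<\theta<1$ and an interval $I$ of length $\delta$. Keep the legs that are run within $I$, and delete the first $\theta\tau$ of time from each. This leaves time intervals $J_1,\dots,J_N$, in order, with $N\le\delta/\tau$. Put $H_i=1-Z_\epsilon(J_i)$. By the case of equality in (3.1),

$$\sum_i\langle H_i\rangle\ge(1-\theta)m\delta-o(1).$$

For $i<j$, the gap $s$ between $J_i$ and $J_j$ is at least $(j-i)\theta\tau$. Suppose the searcher begins $J_j$ at $y$ and runs in direction $e$. Cut $J_j$ into pieces of duration $\epsilon^2$, the last possibly shorter, numbered $l=0,1,\dots$. A target located at $z$ at the start of piece $l$ is detected during that piece with probability at most $h(z-y-lv\epsilon e)$. Here $h$ does not depend on $l$, and $\int h=\epsilon^2a(1)$. Hence the conditional expectation of $H_j$, given the target's path up to the end of $J_i$, is at most

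$$\epsilon^2a(1)\,\sup_x\sum_lp_{s+l\epsilon^2}(x+lv\epsilon e).$$

Put $s'=(1+2/\theta)s$. Then $p_{s+l\epsilon^2}\le(1+2/\theta)p_{s'}$ for every piece, and

$$\sum_{l\in\mathbb Z}p_{s'}(x+lv\epsilon e)\le\frac1{2\pi s'}\Big(1+\frac{\sqrt{2\pi s'}}{v\epsilon}\Big).$$

For small $\epsilon$ the conditional expectation is therefore at most $C\sqrt{\epsilon/(j-i)}$. Its sum over $j>i$ is at most $C'\sqrt\delta$, where $C'$ does not depend on $\epsilon$ or $\delta$. Bonferroni's inequality gives

$$S_\epsilon(I)\ge\sum_i\langle H_i\rangle-\sum_{i<j}\langle H_iH_j\rangle\ge(1-C'\sqrt\delta)\sum_i\langle H_i\rangle.$$

Apply this to each $I_{nj}$. Letting $\epsilon\to0$, then $n\to\infty$, and then $\theta\to0$ gives (4.6). ∎

LEMMA 7. *For every $\psi\in\Psi(m)$ and every point $y_0$, there are admissible paths $f_\epsilon$, beginning and ending at $y_0$, with $Z_\epsilon[0,T]\rightharpoonup e^{-A_T^\psi}$.*

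PROOF. Suppose first that $[0,T]$ splits into finitely many intervals, on each of which $\psi(\cdot,t)/m$ is a fixed mixture of uniform densities on finitely many squares. Divide each interval into periods with lengths of order $\sqrt\epsilon$. Share each period among the squares according to their weights.

During the share of a square, the searcher goes from $y_0$ to a lower corner, zigzags to the top along equal legs joining the two vertical sides, and returns to $y_0$. He moves at full speed, uses as many legs as time permits, and waits at $y_0$ for the rest of the share.

The number of legs in each share tends to infinity, and only $O(\epsilon)$ of each period is spent off them. Hence $\omega_\epsilon\to\psi\,dy\,dt$ weakly. Lemma 6 and the corollary give the conclusion.

Plans of this form are dense in $\Psi(m)$ in $L^1(dy\,dt)$, and $\langle|A_T^\psi-A_T^{\psi'}|\rangle\le\|\psi-\psi'\|_1$. Since the weak* topology is metrizable on the unit ball, a diagonal choice handles general $\psi$. ∎

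**5. Necessary and sufficient conditions.** We first identify the limiting optimum.

THEOREM 2. *For the planar searcher of §2 and every target law $P\ll\mu$,*
$$\lim_{\epsilon\to0}Q_\epsilon=Q,$$
*where $Q$ is the optimum for divisible effort at the rate $m$ in (2.1). The same limit holds if the searcher's starting point is prescribed.*

PROOF. Lemma 7 gives $\limsup Q_\epsilon\le Q$, with any starting point. Conversely, by lemma 5 every sequence of admissible paths has a subsequence whose failure probabilities converge to $Ee^{-A_T}$ for some exposure $A$. By lemma 3(b), this is at least $Q$. ∎

THEOREM 3. *Suppose in addition that $P$ is equivalent to $\mu$. Then exactly one exposure $A^*$ minimizes $Ee^{-A_T}$. Its effort measure $\nu^*$ has mass $mT$, and a plan $\psi\in\Psi(m)$ attains $Q$ if and only if $\nu^*=\psi\,dy\,dt$. A family of admissible paths $f_\epsilon$ is asymptotically optimal if and only if*

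$$\omega_\epsilon\to\nu^*\text{ weakly, and the family is efficient.}\tag{5.1}$$

*Existence and uniqueness.* By lemma 5 and theorem 2, a subsequential limit of an asymptotically optimal family is an exposure with $Ee^{-A_T}=Q$. By lemma 3(b) it is a minimizer.

Exposures form a convex set and $e^{-x}$ is strictly convex. Hence all minimizers have the same $A_T$, $P$-almost surely and so $\mu$-almost everywhere. Lemma 3(a) gives uniqueness and the assertion about plans. If $\nu^*$ had mass less than $mT$, adding the effort density $(m-\nu_t^*(\mathbb R^2))p_1(y)$ would give a strictly better exposure.

*Proof of sufficiency.* Under (5.1), the corollary gives $Z_\epsilon[0,T]\rightharpoonup e^{-A^*_T}$. The failure probabilities therefore tend to $Q$, which is $\lim Q_\epsilon$.

*Proof of necessity.* If the family is asymptotically optimal, every subsequential limit in lemma 5 is $A^*$. Part (b) gives $\nu^*\le\omega$. Since $\omega$ has mass at most $mT$, it equals $\nu^*$. Thus the whole family $\omega_\epsilon$ converges vaguely to $\nu^*$ without loss of mass, and so converges weakly.

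Part (c) gives $\liminf S_\epsilon(I_{nj})\ge\langle1-e^{-A^*(I_{nj})}\rangle$ for the whole family. Efficiency follows from (4.7). ∎

*Relation to Stone's conditions.* For a bounded plan $\psi$, let $D(y,t)$ be the density of the event that the target is at $y$ at time $t$ and escapes the entire search. Theorem 1′ of Stone (1979) says that $\psi$ is optimal exactly when, for some function $\lambda$, we have $D(y,t)\le\lambda(t)$ almost everywhere, with equality where $\psi>0$. By lemma 6 and the corollary, any family of long full-speed legs whose occupation measures tend to such a plan is asymptotically optimal among all paths. This conclusion needs only $P\ll\mu$.

*Three dimensions.* Theorem 1 holds in three dimensions, but theorem 2 does not. The construction below is related to the space-filling drifts of Antunović, Peres and Vermesi (2011).

THEOREM 4. *Let $X_t=X_0+\sigma B_t$, $0\le t\le1$, where $B$ is a standard Brownian motion in $\mathbb R^3$ and $X_0$ is independent and uniform on the unit cube. Let the searcher have definite range $\epsilon$ and speed $1/(\pi\epsilon^2)$, and let $m_\epsilon$ be the rate at which his straight run sweeps volume, defined as in (2.1) for this diffusion. If $\sigma>0$ is sufficiently small, then for all sufficiently small $\epsilon$ some path has detection probability greater than $3/4$, while every divisible plan of rate $m_\epsilon$ with exponential detection function has detection probability less than $2/3$.*

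PROOF. A straight run of duration $t=\epsilon^{5/2}$ sweeps a volume of at most

$$E\big[\pi(\epsilon+R)^2\big(t/(\pi\epsilon^2)+2\epsilon+2R\big)\big],\qquad R=\sigma\max_{s\le t}|B_s|.$$

Since $R$ is of order $\epsilon^{5/4}$, this gives $m_\epsilon\le1+o(1)$. The density of $X_t$ is at most 1. By Jensen's inequality, a divisible plan therefore detects with probability at most $1-e^{-m_\epsilon}$, which is less than $2/3$ for small $\epsilon$.

Choose $n$ with $30\epsilon^2\le8^{-n}<240\epsilon^2$. Assign the time interval $[0,1]$ to the unit cube. Recursively split the interval $I(K)$ of each dyadic cube $K$ into eight equal parts, one for each child, down to level $n$.

During $I(K)$, for $K$ of level $n$, the searcher travels to $K$. He then crosses it along $\lfloor2^{-n}/(2\epsilon)\rfloor^2$ parallel tracks, the axes of a square array of disjoint cylinders of radius $\epsilon$ in $K$. The tracks and the steps between them take time $(\pi/4+o(1))8^{-n}$. The travel takes at most $\sqrt3\pi\epsilon^2<0.19\cdot8^{-n}$. So the schedule is feasible. For small $\epsilon$, the set $K^\circ$ of points of $K$ within $0.99\epsilon$ of a track has volume at least $0.76|K|$.

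Let $K_l$ be the ancestor of $K$ at level $l$, with $K_n=K$. Let $\mathcal E_K$ be the event that

- the target is in $K^\circ$ at the start of $I(K)$, and stays within $0.01\epsilon$ of that position during $I(K)$; and
- for each $l=1,\dots,n$, it stays in the interior of $K_l$ throughout $I(K_{l-1})$.

The first condition implies detection. The second makes these events disjoint, as one sees by considering the last common ancestor of two cubes. It also forces $X_0$ to lie in the unit cube. We may therefore compute $P(\mathcal E_K)$ with Lebesgue initial distribution, conditioning on the position at the start of $I(K)$.

A displacement of $0.01\epsilon$ during $I(K)$ has probability at most $C\sigma$. The maximal displacement within time $8^{-(l-1)}$, forward or backward, has mean at most $C\sigma8^{-l/2}$. The points of the unit cube within distance $u$ of a face of level $l$ have volume at most $6\cdot2^lu$. Hence

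$$\sum_KP(\mathcal E_K)\ge0.76-C\sigma-6C\sigma\sum_{l\ge1}2^l8^{-l/2},$$

with an absolute constant $C$. The series converges, so the right side exceeds $3/4$ for small $\sigma$. ∎

In the plane the corresponding series is $\sum2^l4^{-l/2}$, which diverges.

**6. The special case of a Brownian target leaving a known point.** Let $X$ be a standard planar Brownian motion with $X_0=0$. A searcher of scale $\epsilon=1$ starts from a given point at a time $t_0>0$. His probability of failure by time $T$ is $q_f(T)=E\,Z_1(f,[t_0,T])$. His speed and sensor are now fixed, and the small parameter of §4 will be $t^{-1/2}$.

Let $U(-\gamma,1,z)$ be Tricomi's function. It is the solution of $zu''+(1-z)u'+\gamma u=0$ with $u\sim z^\gamma$ and $u'=O(z^{\gamma-1})$ at infinity, and it is smooth in $(\gamma,z)$ for $z>0$ (Olver et al. (2010), chapter 13). For $\gamma>0$ put $w(z)=e^{-z/2}U(-\gamma,1,z)$, let $z_\gamma$ be the largest positive zero of $w'$, and define

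$$M(\gamma)=2\pi z_\gamma\Big(\gamma+\frac12-\frac{z_\gamma}8\Big).\tag{6.1}$$

THEOREM 5. *The function $M$ is an increasing bijection of $(0,\infty)$. Let $\gamma$ solve $M(\gamma)=m$, where $m$ is the searcher's sweep rate. Then*

$$\inf_fq_f(T)=T^{-\gamma+o(1)}\quad\text{as }T\to\infty,$$

*and a single path satisfies $q_f(T)=T^{-\gamma+o(1)}$. The mean time to detection is finite for some path if $m>27\pi/4$, and infinite for every path if $m<27\pi/4$.*

*The function $M$.* Write $u=U(-\gamma,1,\cdot)$. The differential equation gives

$$(zw')'=\Big(\frac z4-\gamma-\frac12\Big)w,\qquad ze^{-z}u'(z)=\gamma\int_z^\infty e^{-s}u(s)\,ds.\tag{6.2}$$

For large $z$ we have $w>0>w'$. If $w'$ had no positive zero, $u$ would be positive everywhere, and the second identity would force $u\to-\infty$ at zero. Thus $z_\gamma$ exists, and $w$ is positive and decreasing on $[z_\gamma,\infty)$.

Integrating the first identity over this interval shows that $z_\gamma<4\gamma+2$. The same identity then shows that $z_\gamma$ is a simple zero of $w'$. These two facts make $z_\gamma$ continuous in $\gamma$. Also $z_\gamma\to0$ as $\gamma\to0$, because the limiting function $e^{-z/2}$ has no critical point. So $M$ is positive and continuous, and $M(0+)=0$.

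For $y\in\mathbb R^2$ and $z=|y|^2/2$, put

$$\phi(y)=e^{z/2}\,w(\max(z,z_\gamma)),\qquad V(y)=\Big(\gamma+\frac12-\frac z4\Big)1_{\{z<z_\gamma\}}.$$

Then $V\ge0$ and $\int V\,dy=M(\gamma)$. The function $\phi$ is $C^1$ with locally bounded second derivatives. It is bounded away from zero and asymptotic to $z^\gamma$. With $\mathcal L=\frac12\Delta-\frac12y\cdot\nabla$, it satisfies

$$\mathcal L\phi=(V-\gamma)\phi\quad\text{almost everywhere}.\tag{6.3}$$

Let $\rho$ be the probability density proportional to $\phi^2p_1$, and hence to $w(\max(z,z_\gamma))^2$. Let $\lambda$ be its maximum. Then

$$\rho\le\lambda,\quad\text{with equality where }V>0.\tag{6.4}$$

This is Stone's condition in self-similar form.

Let $\tilde\phi,\tilde V$ correspond to another value $\tilde\gamma$. Integration by parts gives Picone's identity

$$\int\Big(\frac{\mathcal L\tilde\phi}{\tilde\phi}-\frac{\mathcal L\phi}\phi\Big)\phi^2p_1\,dy=\frac12\int\tilde\phi^2\,|\nabla(\phi/\tilde\phi)|^2p_1\,dy\ge0.$$

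By (6.3) and (6.4),

$$\tilde\gamma-\gamma\le\int(\tilde V-V)\rho\,dy\le\lambda\,[M(\tilde\gamma)-M(\gamma)].$$

Thus $M$ is strictly increasing and unbounded, which proves the first assertion.

From now on $M(\gamma)=m$. Define

$$\psi^*(x,t)=t^{-1}V(x/\sqrt t),\qquad\Phi(x,t)=t^\gamma\phi(x/\sqrt t),\qquad\rho_t(x)=t^{-1}\rho(x/\sqrt t).$$

The plan $\psi^*$ has rate $m$. By (6.3), $\partial_t\Phi+\frac12\Delta\Phi=\psi^*\Phi$. Itô's formula shows that $\Phi(X_t,t)\exp(-A^{\psi^*}[s,t])$ is a martingale for $t\ge s>0$.

If we reweight Brownian motion by this martingale divided by its initial value, and give $X_s$ the density $\rho_s$, then $X_t$ has density $\rho_t$. To see this, note that $X_t/\sqrt t$ has generator $\mathcal L$ in logarithmic time. The semigroup of $\mathcal L-V+\gamma$ is symmetric in $L^2(p_1)$ and fixes $\phi$, so its transform by $\phi$ preserves $\phi^2p_1$.

*Proof of the upper bound.* We claim that there are admissible paths $f_\epsilon$ on $[1,2]$, beginning and ending at the origin, such that

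$$E_{x1}\big[Z_\epsilon(f_\epsilon,[1,2])\,\Phi(X_2,2)\big]\le(1+o(1))\,\Phi(x,1)\quad\text{uniformly in }x.\tag{6.5}$$

Fix $0<\eta<1$. Let the searcher wait until time $1+\eta$, and then follow the paths that lemma 7 provides for $\psi^*$ on $[1+\eta,2]$. The left side of (6.5) is at most $\langle G_xZ_\epsilon[1+\eta,2]\rangle$, where $G_x=p_\eta(X_{1+\eta}-x)\Phi(X_2,2)$.

The map $x\mapsto G_x$ is continuous into $L^1(\mu)$, so this bound converges uniformly for $x$ in compact sets. By the martingale property its limit is at most $e^{\eta(\gamma+1/2)}\Phi(x,1)$. For large $|x|$ we use $Z_\epsilon\le1$ and $E_{x1}\Phi(X_2,2)/\Phi(x,1)\to1$, which holds because $\Phi(x,t)\sim(|x|^2/2)^\gamma$ for each $t$. Letting $\eta$ tend to zero slowly with $\epsilon$ proves (6.5).

Now let the searcher go to the origin. On each sufficiently late interval $[2^n,2^{n+1}]$, let him follow the rescaled path $f_\epsilon$ with $\epsilon=2^{-n/2}$. By (6.5), scaling and the Markov property,

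$$E\big[Z_1(f,[t_0,2^n])\,\Phi(X_{2^n},2^n)\big]\le e^{o(n)}.$$

Since $\Phi(x,t)\ge t^\gamma\inf\phi$ and $q_f$ is nonincreasing, $q_f(T)\le T^{-\gamma+o(1)}$.

*Proof of the lower bound.* Let $D_t$ be the disk of radius $\sqrt t$ about the origin. Call a function $g$ *large at time $t$* if $0\le g\le1_{D_t}$ and $\int g\ge\pi t/2$. Call a set large if its indicator is large.

We first show that there is $c>0$ such that

$$\big\langle g(X_1)\,e^{-A^\psi[1,2L]}\,h(X_{2L})\big\rangle\ge2cL^{-\gamma}\tag{6.6}$$

for all $L>2$, all plans $\psi$ of rate $m$ on $[1,2L]$, and all $g,h$ that are large at times 1 and $2L$ respectively.

Normalize $g,h$ to probability densities $\bar g,\bar h$, and put $Y=A^{\psi^*}[2,L]$. Let $\tilde E$ be expectation under the probability measure whose density with respect to $\mu$ is

$$G=\frac{\bar g(X_1)\rho_2(X_2)}{p_1(X_2-X_1)}\cdot\frac{e^{-Y}\Phi(X_L,L)}{\Phi(X_2,2)}\cdot\frac{\bar h(X_{2L})}{p_L(X_{2L}-X_L)}.$$

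Under this measure, $X_t$ has density $\rho_t\le\lambda/t$ for $2\le t\le L$. On each of $[1,2]$ and $[L,2L]$, the path is a Brownian bridge between independent endpoints. At every time one endpoint has weight at least $1/2$. The density of $X_t$ is therefore at most $C$ on the first interval and $C/L$ on the second. Here and below $C$ is independent of $L$, $g$, $h$ and $\psi$. By (6.4),

$$\tilde EA^\psi[1,2L]\le C+m\lambda\log(L/2)=C+\tilde EY.$$

The variables $X_2/\sqrt2$ and $X_L/\sqrt L$ have the same law, so $\tilde E\log[\Phi(X_L,L)/\Phi(X_2,2)]=\gamma\log(L/2)$. We also have $\rho_2\le\lambda$, $\int g\ge\pi/2$, $\int h\ge\pi L$, and

$$\tilde E\log p_1(X_2-X_1)\ge-C,\qquad\tilde E\log p_L(X_{2L}-X_L)\ge-\log L-C.$$

Together these give

$$\tilde E\log\frac{g(X_1)h(X_{2L})}G\ge\tilde EY-\gamma\log L-C.$$

Subtracting the bound for $\tilde EA^\psi[1,2L]$ and applying Jensen's inequality proves (6.6).

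Next fix $L$. For all sufficiently small $\epsilon$, every admissible path and all large $g,h$ satisfy

$$\big\langle g(X_1)\,Z_\epsilon(f,[1,2L])\,h(X_{2L})\big\rangle\ge cL^{-\gamma}.\tag{6.7}$$

If not, take counterexamples with $\epsilon\to0$. Pass to a subsequence along which lemma 5 applies and $g_\epsilon,h_\epsilon$ have weak* limits $g,h$. These limits are large. Omitting the search during a time $\eta$ at each end changes the left side of (6.7) by at most $2m\eta+o(1)$. After this omission the product rule applies, with test function $1_{D_1}(X_1)$. Letting $\eta\to0$ through dyadic values, we see that the left side converges to $\langle g(X_1)e^{-A[1,2L]}h(X_{2L})\rangle$. By lemma 3(b) and (6.6) this is at least $2cL^{-\gamma}$, a contradiction.

We now iterate (6.7). Choose $t_1>\max(t_0,2(r+1)^2)$ so large that (6.7) holds for $\epsilon\le t_1^{-1/2}$, and put $t_{n+1}=2Lt_n$. For any path $f$, the density of the undetected target at time $t_n$ is

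$$u_n(x)=E_{xt_n}\big[Z_1(f,[t_0,t_n])\,p_{t_0}(X_{t_0})\big].$$

The points $x\in D_{t_1}$ with $|x-f(t_1)|>r+1$ form a large set. From such a point, the backward Brownian motion stays within distance 1 of $x+f(s)-f(t_1)$ on $[t_0,t_1]$ with probability bounded below, uniformly in $x$ and $f$, by the Cameron–Martin formula. On that event there is no detection, and $|X_{t_0}|\le\sqrt{t_1}+vt_1+1$. Thus $u_1\ge c_1/t_1$ on a large set, with $c_1>0$ independent of $f$.

Suppose $u_n\ge c_n/t_n$ on a set that is large at time $t_n$. By (6.7), scaling and the Markov property, the integral of $u_{n+1}$ over any set that is large at time $t_{n+1}$ is at least $c_ncL^{-\gamma}$. Put $c_{n+1}=c_ncL^{-\gamma}/\pi$. The subset of $D_{t_{n+1}}$ on which $u_{n+1}<c_{n+1}/t_{n+1}$ then cannot be large, so its complement in that disk is large.

By induction, $q_f(t_n)\ge\pi c_n/2$ for all $n$ and $f$. Hence

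$$\liminf_{T\to\infty}\frac{\log\inf_fq_f(T)}{\log T}\ge\frac{\log(c/\pi)-\gamma\log L}{\log(2L)}.$$

Letting $L\to\infty$ proves the lower bound.

*Mean time to detection.* The mean duration of the search is $\int_{t_0}^\infty q_f(T)\,dT$. It is finite for the path constructed above if $\gamma>1$, and infinite for every path if $\gamma<1$. Since $U(-1,1,z)=z-1$, we have $z_1=3$ and $M(1)=27\pi/4$. This completes the proof of theorem 5. ∎

The theorem does not decide the case $m=27\pi/4$. The path constructed in its proof imitates $\psi^*$, which searches an expanding disk with an effort density that decreases quadratically from the center. At the threshold this disk has radius $\sqrt{6t}$, and the density at its edge is half the density at its center.
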